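# Windup of the Feedback Control in the Second-Order Differential Equation System for Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem for the second-order system with feedback controls assumes that the control stays below a given bound, and it chooses the gain from that bound. We ask whether, without this assumption, one gain can serve all initial states. We treat smooth convex programs with a Slater point over a compact convex set $Q$, with masses $\mu_i$ and frictions $\beta_i$ satisfying $\beta_i^2>\mu_i\ge0$. If the primal mass $\mu_1$ is zero, or if the constraints are quadratic, every sufficiently small gain makes all trajectories converge to saddle points. If $\mu_1>0$, however small, then every such $Q$ of dimension at least two carries a smooth convex constraint for which, at every gain, the control tends to infinity along some trajectory. On the square, one explicit quartic constraint does this on an open set of initial states, for all positive primal masses and all frictions, gains and objectives.

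## Keywords

Convex Programming, Feedback Control, Projection Operator, Second-Order Differential Equation, Relay Oscillation

## 1. Introduction

This paper concerns the convex program

$$\min\{f(x): g(x)\le0,\ x\in Q\},\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$. Its Lagrange function is $\mathcal L(x,p)=f(x)+\langle p,g(x)\rangle$. To find a saddle point of $\mathcal L$ on $Q\times\mathbb R^m_+$, Chen, Wang, Sun and Yuan [1] proposed the system

$$\begin{aligned}
\mu_1\ddot x+\beta_1\dot x+x&=y:=\Pi_Q\big(x-\alpha\nabla_x\mathcal L(x,\bar u)\big),\\
\mu_2\ddot p+\beta_2\dot p+p&=q:=\Pi_+\big(p+\alpha g(y)\big),\\
\bar u&=\Pi_+\big(p+\alpha g(x)\big).
\end{aligned}\tag{1.2}$$

Here $\Pi_Q$ and $\Pi_+$ are the projections onto $Q$ and $\mathbb R^m_+$. We call $\bar u$ the control, $\alpha>0$ the gain, $\mu_i\ge0$ the masses and $\beta_i>0$ the frictions. The choice $\mu_i=0$, $\beta_i=1$ gives the system of Antipin [2].

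Theorem 3.1 of [1] is stated for all initial points, but it assumes that $\bar u(t)\le C$ and restricts $\alpha$ in terms of $C$. The control itself depends on $\alpha$ and on the initial point. This raises a question: *is there a gain for which the control is bounded, and the system converges, from every initial state?*

Earlier work deals with large multipliers in other ways. Hamedani and Aybat [3] use backtracking when no dual bound is available. Nedić and Ozdaglar [4] obtain bounded multipliers from Slater's condition when the Lagrangian is minimized exactly. Centorrino et al. [5] prove global convergence for first-order flows that evaluate the inequality constraints at $x$. He [6] does so for a second-order flow that uses a tangent extrapolation of $g$. The last two systems contain neither $\Pi_Q$ nor the feedback $g(y)$. Without functional constraints, the first-order gradient projection flow converges for every step (Bolte [7]), whereas the second-order theorems of Antipin [8] and of Boţ and Csetnek [9] restrict the step. In (1.2) the effective step is $\alpha\bar u$, which the system sets for itself.

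We answer the question for smooth programs with a Slater point and compact $Q$, in the range $\beta_i^2>\mu_i$, which contains that of [1]. For every $Q$ of dimension at least two, **such a gain exists for all these programs if and only if $\mu_1=0$**. For quadratic constraints it exists with positive primal mass as well, and this fails in degree four.

The failure has a simple cause. A large multiplier turns the projection into a relay, which can keep a positive mass in oscillation. The dual equation then evaluates $g$ at an infeasible point $y$ and raises the multiplier further. We analyze these oscillations by the classical linearization of relay systems; see Åström [10]. Cycles with rotational symmetry were used for the discrete heavy ball method by Goujaud, Taylor and Dieuleveut [11].

Section 2 contains the preliminary lemmas. Section 3 proves the characterization, and Section 4 treats the quartic example.

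## 2. Preliminaries

Throughout, $Q$ is compact and convex, and $f,g_1,\dots,g_m$ are convex on $\mathbb R^n$ with locally Lipschitz gradients. The program is *regular* if some $\hat x\in Q$ satisfies $g_i(\hat x)<0$ for all $i$. A regular program has saddle points, and they are exactly the equilibria of (1.2). When $\mu_i=0$, terms with the factor $\mu_i$ are omitted.

Put $v=y-x$ and $w=q-p$. The projection inequality gives

$$\langle v+\alpha\nabla_x\mathcal L(x,\bar u),\,y-z\rangle\le0\qquad(z\in Q).\tag{2.1}$$

The system is locally Lipschitz. Since $y\in Q$, the function $x$ solves a stable linear equation with bounded input, and the dual equation has linear growth. Hence every initial state gives a unique trajectory on $[0,\infty)$.

In Lemmas 2.1 and 2.2 and Theorem 3.1 we take $\alpha\le1$. There the constants $c,C>0$ and those in $O(\cdot)$ depend only on the program and on $\mu_i,\beta_i$. Estimates are asserted for almost all sufficiently large $t$, and the starting time may depend on $\alpha$ and on the trajectory. We write $p^\pm=\max(\pm p,0)$.

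**Lemma 2.1.** *Every trajectory satisfies $|x|+|\dot x|+|v|\le C$ and $|p^-|+|\dot p|+|w|\le C\alpha$.*

**Proof.** The first bound follows from $y\in Q$. For a coordinate $s=p_i$ we have
$$\mu_2\ddot s+\beta_2\dot s=w_i=\max\{-s,\alpha g_i(y)\}=s^-+O(\alpha).$$
If $\mu_2=0$, differentiating $(s^-)^2$ gives the claim. Otherwise let $G=\frac{\mu_2}2\dot s^2+\frac12(s^-)^2-\kappa s^-\dot s$. Then
$$\dot G\le-(\beta_2-\kappa)\dot s^2-\frac\kappa{\mu_2}(s^-)^2+\frac{\kappa\beta_2}{\mu_2}s^-\dot s+C\alpha(|\dot s|+s^-).$$
For a small fixed $\kappa>0$, the function $G$ is comparable to $\dot s^2+(s^-)^2$ and satisfies $\dot G\le-cG+C\alpha^2$. □

It follows that $\bar u-p$ and $\dot{\bar u}$ are $O(\alpha)$, and that $|p|$ grows at most linearly. Convexity, the descent lemma and (2.1) give

$$\langle v,y-z\rangle+\alpha\big[\mathcal L(y,\bar u)-\mathcal L(z,\bar u)\big]\le C\alpha(1+|p|)|v|^2\qquad(z\in Q).\tag{2.2}$$

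For fixed $z$, put $B_z=\frac{\beta_1}2|x-z|^2+\mu_1\langle\dot x,x-z\rangle$. Then

$$\dot B_z=\langle v,x-z\rangle+\mu_1|\dot x|^2,\qquad \mu_1\beta_1\frac d{dt}|\dot x|^2=|v|^2-\beta_1^2|\dot x|^2-|\mu_1\ddot x|^2.\tag{2.3}$$

The next lemma is the energy argument of [1] [2], completed as in [9] to give convergence of the whole trajectory.

**Lemma 2.2.** *Let the program be regular and let $\beta_i^2>\mu_i$ for $i=1,2$. For each $R>0$ there is $\alpha_R>0$ such that, if $\alpha\le\alpha_R$, every trajectory with $\limsup|p(t)|\le R$ converges to a saddle point.*

**Proof.** Let $(x^*,p^*)$ be a saddle point. Then $\mathcal L(y,\bar u)-\mathcal L(x^*,\bar u)\ge\langle\bar u-p^*,g(y)\rangle$. The two dual projections give
$$\langle w,q-p^*\rangle\le\alpha\langle g(y),q-p^*\rangle,\qquad \alpha\langle g(x),q-\bar u\rangle\le\langle\bar u-p,q-\bar u\rangle\le\langle w,q-\bar u\rangle,$$
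and $|q-\bar u|\le\alpha|g(y)-g(x)|\le C\alpha|v|$. Combining these with (2.2), we get
$$\langle v,y-x^*\rangle+\langle w,q-p^*\rangle\le\varepsilon(|v|^2+|w|^2),\qquad\varepsilon=C(1+R)\alpha.$$
Take $\alpha$ so small that $(1-2\varepsilon)\beta_i^2>\mu_i$. Let $\tilde B_{p^*}$ be the dual analogue of $B_{x^*}$. By (2.3) and its dual analogue, the bounded function
$$B_{x^*}+\tilde B_{p^*}+(1-2\varepsilon)\big(\mu_1\beta_1|\dot x|^2+\mu_2\beta_2|\dot p|^2\big)$$
has derivative at most $-\varepsilon(|v|^2+|w|^2)$. So it converges, and $v,w\in L^2$.

Since $v$ and $w$ are Lipschitz in $t$, they tend to zero, and hence so do $\dot x$ and $\dot p$. Thus every cluster point is a saddle point, and $\beta_1|x-x^*|^2+\beta_2|p-p^*|^2$ converges for every saddle point. Applying this to a cluster point proves convergence. □

For $m=1$, we say that a trajectory *winds up* if $x(t)$ has no limit and
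$$\liminf_{t\to\infty}\bar u(t)/t\ge\alpha/\beta_2.\tag{2.4}$$

**Lemma 2.3.** *Let $m=1$, $g\ge-g_0$ and $k>0$. Suppose that $\alpha p(0)>k+\alpha^2g_0$, and that $\dot p(0)\ge0$ if $\mu_2>0$. Suppose also that, on $[0,T)$, $g(y)\ge1$ whenever $\alpha\bar u\ge k$. Then $\alpha\bar u>k$ on $[0,T)$, and (2.4) holds if $T=\infty$.*

**Proof.** As long as $\alpha p>k+\alpha^2g_0$, we have $\alpha\bar u>k$ and hence $\mu_2\ddot p+\beta_2\dot p\ge\alpha$. Then $\dot p\ge0$, so the inequality persists. If $T=\infty$, we also get $\liminf\dot p\ge\alpha/\beta_2$. □

Now identify $\mathbb R^2$ with $\mathbb C$, keeping the real inner product, and consider
$$\mu\ddot\xi+\beta\dot\xi+\kappa\xi=Y(\xi),\qquad\mu>0,\quad\beta,\kappa\ge0.\tag{2.5}$$
A *relay cycle* is a nonconstant periodic $C^1$ solution $\xi_0$ near which $Y$ is locally constant off a finite union $\Sigma$ of disjoint smooth arcs, each crossed transversally by $\xi_0$.

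Choose a point of the cycle off $\Sigma$ where $\dot\xi_0\ne0$. The states $(\xi,\dot\xi)$ with $\xi$ on the normal line at that point form a section. The return map $P$ to this section is smooth near the cycle, by the implicit function theorem. We call the three eigenvalues of its derivative the *Floquet roots*.

Fix $M>0$ and a small bounded neighborhood $\mathcal U\subset\mathbb C^2$ of the orbit of $(\xi_0,\dot\xi_0)$. A $C^2$ curve is an *$\eta$-solution* if, until its state first leaves $\mathcal U$, its defect in (2.5) is at most $M$, and is at most $\eta$ whenever $\operatorname{dist}(\xi,\Sigma)\ge\eta$. It *follows the cycle* if it stays in $\mathcal U$ and makes infinitely many revolutions.

**Lemma 2.4.** *The following hold for all sufficiently small $\eta>0$.*

*(i) If all Floquet roots have modulus less than one, there is a nonempty open set of states from which every $\eta$-solution follows the cycle.*

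*(ii) Suppose that two roots have modulus less than one and the third has modulus greater than one. Assign to each initial state in $\mathcal U$ an $\eta$-solution, continuously in the $C^1$ norm on bounded time intervals. Then one of these curves follows the cycle.*

**Proof.** Compare an $\eta$-solution with the exact solution from the same state near the cycle. Suppose their states differ by $O(\eta)$ before a switch. By transversality, both pass through the $\eta$-neighborhood of $\Sigma$ within a common time interval of length $O(\eta)$. Their inputs are bounded on this interval and differ by at most $\eta$ outside it. By variation of constants, the states still differ by $O(\eta)$ before the next switch. Hence the $\eta$-solution stays in $\mathcal U$ for one revolution and returns transversally, within $O(\eta)$ of the point given by $P$. This estimate is uniform near the cycle.

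For (i), take a small ball in the section, in a norm for which $P$ is a contraction. For small $\eta$, all successive returns remain in this ball. The ball is reached from an open set of states just before the section.

For (ii), take a small box $B^s\times[-r,r]$ in adapted stable and unstable coordinates. The map $P$ sends the stable coordinate into the interior of $B^s$, and it sends the two ends of the box beyond opposite ends. The perturbed returns do the same. Start with the segment $\{0\}\times[-r,r]$. Suppose that the $j$th returns from a closed subsegment form a continuous path in the box joining its ends. Then the $(j+1)$st returns from a smaller closed subsegment do so too. These nested segments have a common point. □

We shall compute the Floquet roots in a symmetric situation. Suppose that $\xi_0(t+T)=\zeta\xi_0(t)$ for a root of unity $\zeta$, with one switch in each time $T$. Suppose also that successive jumps of $Y$, and successive normals to $\Sigma$, differ by the factor $\zeta$. Let $J$ and $\nu$ be the jump and the normal at a switching time $t_0$. Let $\Gamma$ be the real $2\times2$ matrix that advances $(\xi,\dot\xi)$ by time $T$ in the homogeneous equation.

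A displacement $h$ shifts the switching time by $-\langle\nu,h\rangle/\langle\nu,\dot\xi_0(t_0)\rangle$ to first order. So the linearized motion over time $T$, rotated back, is the real-linear map
$$A(h,h')=\zeta^{-1}\Gamma\Big(h,\ h'+\frac{\langle\nu,h\rangle J}{\mu\langle\nu,\dot\xi_0(t_0)\rangle}\Big).$$
Time translation gives $A$ the eigenvalue $1$. The Floquet roots are the other three eigenvalues, raised to the order of $\zeta$.

Put $D(\lambda)=\det(\zeta\lambda I-\Gamma)$. The map $A$ is a rank-one perturbation of $\zeta^{-1}\Gamma$, and the $(1,2)$ entry of $(\zeta\lambda I-\Gamma)^{-1}\Gamma$ is $\zeta\lambda\Gamma_{12}/D(\lambda)$. For real $\lambda$, the matrix determinant lemma therefore gives
$$\det{}_{\mathbb R}(\lambda I-A)=|D(\lambda)|^2-K\lambda\big\langle\nu,\zeta J\,\overline{D(\lambda)}\big\rangle,\qquad K=\frac{\Gamma_{12}}{\mu\langle\nu,\dot\xi_0(t_0)\rangle}.\tag{2.6}$$

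The last lemma finds a common configuration in all convex sets. Its indices are taken modulo $3$.

**Lemma 2.5.** *Let $\dim Q\ge2$, $\zeta=e^{2\pi i/3}$ and $\delta>0$. There are an affine surjection $\Lambda:\mathbb R^n\to\mathbb C$ and vectors $a_0,a_1,a_2$ with $|a_j-\zeta^j|<\delta$ such that:*

*(i) $-\zeta^j$ is the unique minimizer of $\langle a_j,\cdot\rangle$ on $\Lambda(Q)$;*

*(ii) among the numbers $e_j=\langle a_j,i\zeta^j\rangle$, one is positive and another is negative.*

**Proof.** Choose $\Lambda$ so that $\Lambda(Q)$ has interior. Take a triangle of maximal area in $\Lambda(Q)$ whose vertices are extreme points. After an affine change, its vertices are $y_j=-\zeta^j$. By maximality, $\langle\zeta^j,\cdot\rangle\ge-1$ on $\Lambda(Q)$.

Put $t_j=-i\zeta^j$. Say that $j$ *allows* a sign if $y_j+st_j\notin\Lambda(Q)$ for all nonzero $s$ of that sign. Each index allows a sign, because $y_j$ is extreme. Moreover, two distinct indices allow opposite signs. Otherwise $y_1+st_1$ and $y_2+st_2$ would both belong to $\Lambda(Q)$ for some $s\ne0$. Using them as vertices would increase the area by $\sqrt3s^2/4$.

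Take $a_j=e^{i\theta_j}\zeta^j$, where the $\theta_j$ are small and have allowed signs, opposite for those two indices. Avoiding countably many angles, we may assume that $\langle a_j,\cdot\rangle$ has a unique minimizer $\hat y_j=y_j+s_jt_j+r_j\zeta^j$. Comparison with $y_j$ gives $0\le r_j\le s_j\tan\theta_j$. Hence $s_j\theta_j\ge0$, and $s_j\to0$ as $\theta_j\to0$ because the sign is allowed. As the angles tend to zero,
$$\langle a_j,\hat y_{j-1}-\hat y_{j+1}\rangle=\sqrt3\sin\theta_j-\big(\tfrac{\sqrt3}2+o(1)\big)s_{j-1}-\big(\tfrac{\sqrt3}2+o(1)\big)s_{j+1}.$$
Fix the two angles of opposite signs, and then take the third much smaller. For those two indices the displayed quantity has the sign of $\theta_j$.

Finally, compose $\Lambda$ with the affine map that sends each $\hat y_j$ to $y_j$, and transform the $a_j$ by its inverse transpose. This map is close to the identity, and the displayed quantities become $\sqrt3e_j$. □

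## 3. The Boundedness of the Feedback Control

We begin with the cases in which no assumption on the control is needed.

**Theorem 3.1.** *Let the program be regular, with $Q$ compact, and let $\beta_i^2>\mu_i\ge0$ for $i=1,2$. Assume that $\mu_1=0$, or that every $g_i$ is a polynomial of degree at most two. Then there is $\alpha_0>0$, independent of the initial state, such that for $0<\alpha\le\alpha_0$ every trajectory of (1.2) converges to a saddle point.*

**Proof.** Write $F_1\preceq F_2$ if $F_1\le F_2+\dot E+C\alpha$ for some locally absolutely continuous $E$ with $|E|\le C(1+\alpha|p|)$. Write $F_1\approx F_2$ if this holds in both directions. We first prove that
$$|v|^2\preceq0,\tag{3.1}$$
however large the multiplier is.

Let $\Phi(z)=\alpha\langle p^+(t),g(z)\rangle$, which is convex in $z$. On bounded sets, $\Phi$ and $\nabla\Phi$ are $O(\alpha|p|)$, and their partial time derivatives are $O(\alpha^2)$. In particular, $\langle\nabla\Phi(x),\dot x\rangle\approx0$. Also $\alpha\nabla_x\mathcal L(x,\bar u)=\nabla\Phi(x)+O(\alpha)$. Since $|p|$ grows at most linearly, (2.1) gives
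$$\langle v+\nabla\Phi(x),\,y-z(t)\rangle\le C\alpha\tag{3.2}$$
whenever $\operatorname{dist}(z(t),Q)$ decays exponentially.

If $\mu_1=0$, then $x(t)$ is a convex combination of a point of $Q$ and $x(0)$, the latter with weight $e^{-t/\beta_1}$. Taking $z=x$ in (3.2) gives $|v|^2+\beta_1\langle\nabla\Phi(x),\dot x\rangle\le C\alpha$, which proves (3.1).

Now let $\mu_1>0$ and let $g$ be quadratic. Since $x$ may oscillate outside $Q$, we use a filtered comparison point, in the spirit of Zames and Falb [12]. Define
$$\dot z=\gamma(x-z),\qquad\gamma=\frac{\beta_1}{2\mu_1},\qquad d=x-z.$$
Up to exponentially decaying terms, $z$ is the convolution of $y$ with the kernel
$$\frac\gamma{\mu_1}e^{-\gamma t}\,\frac{1-\cos\omega t}{\omega^2},\qquad\omega^2=\frac1{\mu_1}-\gamma^2.$$
This kernel is nonnegative for real and for imaginary $\omega$, including the limit $\omega=0$. It decays exponentially and has integral one. Thus (3.2) applies and reads
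$$|v|^2+\langle v,d\rangle+\langle\nabla\Phi(x),d\rangle+\langle\nabla\Phi(x),v\rangle\le C\alpha.\tag{3.3}$$

Since $\dot x=\dot d+\gamma d$ and $\beta_1\gamma>\frac12$, we have
$$\langle v,d\rangle\approx\beta_1\gamma|d|^2+\langle\mu_1\ddot x,d\rangle\ge-\tfrac12|\mu_1\ddot x|^2.$$
By convexity,
$$\langle\nabla\Phi(x),d\rangle\ge\langle\nabla\Phi(z),d\rangle=\gamma^{-1}\langle\nabla\Phi(z),\dot z\rangle\approx0.$$
The matrix $S=\nabla^2\Phi$ depends only on $t$, with $S=O(\alpha|p|)$ and $\dot S=O(\alpha^2)$. Differentiating $\langle\nabla\Phi(x),\dot x\rangle$ gives
$$\langle\nabla\Phi(x),v\rangle\approx-\mu_1\langle S\dot x,\dot x\rangle.$$

To remove the large matrix $S$, we use the function $\Psi(r)=\frac12|r|^2-\frac12\operatorname{dist}(r,Q)^2$. Its gradient is $\Pi_Q$, so it has linear growth. For $r=x-\alpha\nabla_x\mathcal L(x,\bar u)$ we have $\dot r=(I-S)\dot x+O(\alpha)$. Consequently,
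$$0\approx\frac d{dt}\Psi(r)\approx\langle(I-S)\dot x,\ x+\beta_1\dot x+\mu_1\ddot x\rangle\approx\beta_1\langle(I-S)\dot x,\dot x\rangle.$$
The last step follows by differentiating $\langle(I-S)x,x\rangle$ and $\langle(I-S)\dot x,\dot x\rangle$. Hence $\langle S\dot x,\dot x\rangle\approx|\dot x|^2$. Substituting in (3.3) and using (2.3), we obtain
$$(\beta_1^2-\mu_1)|\dot x|^2+\tfrac12|\mu_1\ddot x|^2\preceq0.$$
This proves (3.1) in the second case.

It remains to show that large multipliers decrease. As in [4], we use the Slater point $\hat x$. Let
$$V=\frac{|\beta_2p+\mu_2\dot p|^2}{2\beta_2}+B_{\hat x}+\mu_1\beta_1|\dot x|^2+C_0,$$
where $C_0$ is so large that $U=\sqrt V$ is comparable to $1+|p|$. By (2.3) and Lemma 2.1,
$$\dot V\le\langle p,w\rangle+\langle v,y-\hat x\rangle+C\alpha^2.$$
Moreover,
$$\langle p,w\rangle\le\langle q,w\rangle=\alpha\langle q,g(y)\rangle\le\alpha\langle\bar u,g(y)\rangle+C\alpha^2.$$
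Apply (2.2) with $z=\hat x$, and note that $\langle\bar u,g(\hat x)\rangle\le-c|\bar u|$. This gives
$$\dot V\le-c\alpha|p|+C\alpha+C\alpha(1+|p|)|v|^2,$$
and therefore
$$\dot U\le-c\alpha+C\alpha/U+C_1\alpha|v|^2.$$

Let $E$ be the function in (3.1), and put $W=U-C_1\alpha E$. For small $\alpha$ we have $U/2\le W\le2U$ and
$$\dot W\le-c\alpha+C\alpha/W+C\alpha^2.$$
So, for small $\alpha$, $\dot W\le-c\alpha/2$ whenever $W$ exceeds a fixed constant. Thus $\limsup|p|\le R$, where $R$ depends neither on $\alpha$ nor on the trajectory. Lemma 2.2 now applies. □

For general constraints, every positive primal mass destroys this conclusion. No relation between masses and frictions is needed in the next theorem.

**Theorem 3.2.** *Let $Q$ be compact and convex with $\dim Q\ge2$, and let $\mu_1,\beta_1>0$. There is a convex $C^\infty$ function $g:\mathbb R^n\to\mathbb R$, negative somewhere on $Q$, such that (1.2) has a trajectory that winds up for every objective $f$ and all $\alpha,\beta_2>0$, $\mu_2\ge0$.*

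**Proof.** *Step 1: a frictionless cycle.* Let $\zeta=e^{2\pi i/3}$ and define
$$\xi_0(t)=\frac56-\frac{t^2}2+\frac{it}{\sqrt3}\quad(|t|\le1),\qquad\xi_0(t+2)=\zeta\xi_0(t).$$
This curve is $C^1$, since $\xi_0(\pm1)=\frac23e^{\pm i\pi/3}$ and $\dot\xi_0(1)=\zeta\dot\xi_0(-1)$. Its $j$th arc joins $z_j=\zeta^j\xi_0(-1)$ to $z_{j+1}$ and has acceleration $-\zeta^j$.

Inside that arc, $\langle\zeta^j,\xi_0\rangle$ is strictly the largest of the three numbers $\langle\zeta^l,\xi_0\rangle$. At $z_j$, the numbers with $l=j$ and $l=j-1$ both equal $\frac13$, and their time derivatives are $1$ and $-1$. The third number equals $-\frac23$.

*Step 2: the switching curves.* Take $\Lambda$ and $a_j$ from Lemma 2.5, with $\delta$ small. Then $\langle a_j,z_{j+1}-z_j\rangle=2e_j/\sqrt3$. Since both signs occur among the $e_j$, there are levels $\ell_0,\ell_1,\ell_2$ within $\delta$ of $\frac13$ such that $\operatorname{sgn}(\ell_{j+1}-\ell_j)=\operatorname{sgn}e_j$.

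We can therefore choose smooth functions $\chi_j:\mathbb R\to\mathbb R$ with $\chi_j'>0$, equal to the identity outside an $O(\delta)$-neighborhood of $\frac13$, such that the functions $h_j(\xi)=\chi_j(\langle a_j,\xi\rangle)$ satisfy
$$h_j(z_j)=\ell_j,\qquad h_j(z_{j+1})=\ell_{j+1}.$$

We prescribe their slopes as well. For small $\delta$,
$$\nu_j:=2\zeta^j-\zeta^{j-1}=b_ja_j-b_j'a_{j-1}\qquad\text{with }b_j,b_j'>0.$$
Require $\chi_j'(\langle a_j,z_j\rangle)=c_jb_j$ and $\chi_{j-1}'(\langle a_{j-1},z_j\rangle)=c_jb_j'$, with $c_j>0$. At most one $e_j$ vanishes. In that case the two interpolation nodes of $\chi_j$ coincide, and we choose $c_jb_j=c_{j+1}b_{j+1}'$. We obtain $\nabla(h_j-h_{j-1})(z_j)=c_j\nu_j$.

For small $\delta$, $h_j$ is strictly the largest of the three functions inside the $j$th arc. Indeed, in a time window about $z_j$ that does not depend on $\delta$, $h_j$ increases, $h_{j-1}$ decreases, and $h_{j+1}$ lies below both. Outside these windows the claim follows from $h_j=\langle\zeta^j,\cdot\rangle+O(\delta)$.

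Hence $\xi_0$ is a relay cycle of $\ddot\xi=Y(\xi)$, where $Y=-\zeta^j$ wherever $h_j$ is strictly largest. In (2.6) we have
$$\Gamma=\begin{pmatrix}1&2\\0&1\end{pmatrix},\quad D=(\zeta\lambda-1)^2,\quad\zeta J=1-\zeta,\quad\nu=2-\zeta^{-1},\quad K=\tfrac23.$$
It follows that
$$\det(\lambda I-A)=(\lambda^2+\lambda+1)^2-\lambda(\lambda^2+6\lambda+2)=(\lambda-1)(\lambda^3+2\lambda^2-\lambda-1).$$
The cubic has one root in each of $(-3,-1)$, $(-1,0)$ and $(0,1)$. Fix a small neighborhood $\mathcal U$, put $M=1+\operatorname{diam}\Lambda(Q)$, and take $\eta<1$ from Lemma 2.4(ii).

*Step 3: the constraint.* Let $H=\sum_je^{Nh_j}$. For large $N$ we have $N\chi_j'^2+\chi_j''\ge0$, so $H$ is convex. It is also smooth and coercive.

The gradient of $H$ is a combination of the $a_j$ with weights $N\chi_j'e^{Nh_j}$. Consider the positions $\xi$ of states in $\overline{\mathcal U}$. At each of them some $h_j$ lies uniformly below the maximum, and no segment $[a_j,a_{j+1}]$ contains zero. So $\nabla H\ne0$ there for large $N$. Where $Y=-\zeta^j$ and $\operatorname{dist}(\xi,\Sigma)\ge\eta$, the direction of $\nabla H$ tends uniformly to that of $a_j$ as $N\to\infty$.

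The set $\Lambda(Q)$ contains the disk of radius $\frac12$ about zero. By this fact and Lemma 2.5(i), we can fix $N$ and $\tau>0$ with the following property. If $\xi$ is such a position and $\hat y\in\Lambda(Q)$ minimizes $\langle\nabla H(\xi),\cdot\rangle$ on $\Lambda(Q)$ to within $\tau$, then
$$|\hat y|\ge\tfrac14,\qquad\text{and}\qquad|\hat y-Y(\xi)|\le\eta/2\ \text{ if }\operatorname{dist}(\xi,\Sigma)\ge\eta.\tag{3.4}$$

Now define
$$g(x)=H(\Lambda(x)/\varepsilon)-H(0)-1.$$
This function is bounded below, and it equals $-1$ at a point of $Q$ because $0\in\Lambda(Q)$. Along a trajectory of (1.2), the curve $\xi(s)=\Lambda\big(x(\sqrt{\varepsilon\mu_1}\,s)\big)/\varepsilon$ satisfies
$$\xi''+\beta_1\sqrt{\varepsilon/\mu_1}\,\xi'+\varepsilon\xi=\Lambda(y).$$
Fix $\varepsilon>0$ so small that the two lower-order terms total at most $\eta/2$ on $\mathcal U$, and that $g(x)\ge1$ whenever $|\Lambda(x)|\ge\frac14$. The function $g$ depends only on $Q,\mu_1,\beta_1$.

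*Step 4: windup.* Let $f,\alpha,\mu_2,\beta_2$ be given. Lift the initial states in $\mathcal U$ to states $(x(0),\dot x(0))$ by an affine right inverse of $\Lambda$. Since $y\in Q$, the resulting curves $x(t)$ are bounded independently of $p(0)$. Thus (2.1) gives
$$\alpha\bar u\,\langle\nabla H(\xi),\Lambda(y)-\Lambda(z)\rangle\le C'\qquad(z\in Q),$$
with $C'>0$ independent of $p(0)$.

Put $k=C'/\tau$. If the state is in $\mathcal U$ and $\alpha\bar u\ge k$, then (3.4) holds for $\hat y=\Lambda(y)$, and so $g(y)\ge1$. Fix dual initial data as in Lemma 2.3. By that lemma, $\alpha\bar u>k$ until the state leaves $\mathcal U$. Hence the curves $\xi$ form a continuous family of $\eta$-solutions. By Lemma 2.4(ii), one of them follows the cycle. Along the corresponding trajectory $x$ has no limit, and Lemma 2.3 gives (2.4). □

The two theorems give the following characterization.

**Corollary 3.3.** *Let $Q$ be compact and convex with $\dim Q\ge2$, and let $\beta_i^2>\mu_i\ge0$ for $i=1,2$. The following are equivalent.*

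*(a) $\mu_1=0$.*

*(b) Every regular program over $Q$ has a gain for which all trajectories converge to saddle points.*

*(c) Every regular program over $Q$ has a gain for which the control is bounded along each trajectory.*

## 4. Explicit Examples

The cycle used in Theorem 3.2 is unstable, and the constraint there depends on $\mu_1$ and $\beta_1$. On the square both features can be avoided. The examples are treated by exact calculation.

**Example 4.1.** Let
$$Q=[-1,1]^2,\qquad g(x)=(8x_1-x_2)^4+(x_1+8x_2)^4-1.\tag{4.1}$$
The origin is a Slater point, and the Lipschitz conditions on $Q$ required in [1] hold.

**Theorem 4.1.** *For the data (4.1), every objective $f$, and all $\mu_1,\beta_1,\beta_2,\alpha>0$ and $\mu_2\ge0$, there is a nonempty open set of initial states from which the trajectory of (1.2) winds up.*

**Proof.** The derivatives $\partial_1g$ and $\partial_2g$ have the signs of $17x_1+6x_2$ and $17x_2-6x_1$, respectively. Put $\delta=\arctan(6/17)\in(0,\pi/4)$, and consider
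$$\mu_1\ddot x+\beta_1\dot x+x=Y(x):=-\operatorname{sgn}\operatorname{Re}(e^{-i\delta}x)-i\operatorname{sgn}\operatorname{Im}(e^{-i\delta}x).$$
We have $Y(ix)=iY(x)$. We seek a cycle with $x(t+T)=ix(t)$ and with input $-1-i$ on $(0,T)$.

*Existence.* Put
$$a=\frac{\beta_1T}{2\mu_1},\qquad b=T\sqrt{\frac1{\mu_1}-\frac{\beta_1^2}{4\mu_1^2}},\qquad s=\frac{\sin b}b,$$
with $s=1$ if $b=0$. Either $b$ is real, in which case we restrict $T$ so that $b<\pi/2$, or $b$ is imaginary and $|b|<a$. The matrix $\Gamma$ has trace $\sigma=2e^{-a}\cos b>0$, determinant $\rho=e^{-2a}$, and entry $\Gamma_{22}=e^{-a}(\cos b-as)$.

The symmetry condition is $(iI-\Gamma)\big(x(0)+1+i,\ \dot x(0)\big)=(-2,0)$. It has a unique solution, for which
$$x(0)=\frac{(\cosh a-\cos b)+i(\sinh a-as)}{\cos b-i\sinh a}.$$
Hence $\arg x(0)=\varphi+\psi$, where $\varphi,\psi\in(0,\pi/2)$ are given by
$$\tan\varphi=\frac{\sinh a}{\cos b}=\frac{1-\rho}\sigma,\qquad\tan\psi=\frac{\sinh a-as}{\cosh a-\cos b}.$$

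We claim that $\psi<\varphi$. This is equivalent to
$$\frac{\cosh a}{\cos b}+\frac{as}{\sinh a}>2.$$
The two terms are positive, and their product is $\frac a{\tanh a}\cdot\frac{\tan b}b$. This exceeds one for real $b$, and also for imaginary $b$ because $\tanh r/r$ is decreasing. The arithmetic-geometric mean inequality proves the claim.

As $T\to0$, we get $\varphi+\psi<2\varphi\to0$. At the upper end of the allowed range of $T$, we have $\varphi\to\pi/2$. So we can fix $T$ with $\varphi+\psi=\delta$.

*Consistency.* Let $h$ be the real or the imaginary part of $e^{-i\delta}x$ on $[0,T]$. It vanishes at one endpoint and is positive at the other. Since $\delta<\pi/4$, it satisfies $\mu_1\ddot h+\beta_1\dot h+h<0$. The homogeneous equation has the positive solution $h_0=e^{-at/T}\cos(bt/T)$, and
$$\frac d{dt}\Big(e^{\beta_1t/\mu_1}h_0^2\,\frac d{dt}\frac h{h_0}\Big)<0.$$
So $h/h_0$ is strictly concave after a change of time variable. Therefore $h>0$ on $(0,T)$, and $\dot h\ne0$ at the endpoint where $h$ vanishes. We have obtained a relay cycle, and it avoids the origin.

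*Stability.* Apply (2.6) with $\zeta=i$, $J=-2i$ and $\nu=ie^{i\delta}$. Writing $X=\lambda-\rho/\lambda$, we have $D=-\lambda(X+i\sigma)$ and
$$\det(\lambda I-A)=\lambda^2\big[X^2+\sigma^2-2K(X\sin\delta+\sigma\cos\delta)\big].$$
For $X=\sigma\tan\vartheta$, the bracket vanishes exactly when $\sigma=2K\cos\vartheta\cos(\delta-\vartheta)$. The eigenvalue $\lambda=1$ shows that $\vartheta=\varphi$ is a solution. Hence $\vartheta=\delta-\varphi=\psi$ is a second solution, and
$$\det(\lambda I-A)=(\lambda-1)(\lambda+\rho)(\lambda^2-\lambda\sigma\tan\psi-\rho).$$
The last factor is negative at $0$. It is positive at $\pm1$, because $0<\sigma\tan\psi<\sigma\tan\varphi=1-\rho$. Thus all Floquet roots have modulus less than one.

*Windup.* Take $\mathcal U$ so small that $x$ is bounded away from zero on it. Put $M=\operatorname{diam}Q$ and take $\eta$ from Lemma 2.4(i). In (1.2), $y_j$ is the truncation to $[-1,1]$ of $x_j-\alpha\partial_jf(x)-\alpha\bar u\,\partial_jg(x)$.

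On $\mathcal U$, the quantity $\max_j|\partial_jg|$ has a positive lower bound. So does $\min_j|\partial_jg|$ at distance at least $\eta$ from the switching lines. Hence there is $k$ such that, on $\mathcal U$, the inequality $\alpha\bar u\ge k$ implies $y\in\partial Q$, and it implies $y=Y(x)$ at distance at least $\eta$ from those lines. On $\partial Q$ we have $g\ge65^2/2-1>1$.

Choose the primal state in the open set of Lemma 2.4(i). Take $\alpha p(0)>k+\alpha^2$, and take $\dot p(0)>0$ if $\mu_2>0$. By Lemma 2.3, $x$ is an $\eta$-solution. It therefore follows the cycle, and the same lemma gives (2.4). □

**Example 4.2.** Let $\beta_i^2>\mu_i$ for $i=1,2$. In Example 4.1, either set $\mu_1=0$ or replace both exponents $4$ by $2$. By Theorem 3.1, every sufficiently small gain then gives convergence from all initial states. A convex polynomial on $\mathbb R^n$ cannot have degree three. So in this parameter range, four is the least degree of polynomial constraints for which a regular program can wind up at every gain.

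## 5. Conclusion

We have determined when the assumed bound on the feedback control can be removed for regular programs over a compact convex set of dimension at least two, with $\beta_i^2>\mu_i$. A gain independent of the initial state exists for all such programs exactly when the primal equation has no mass, as in Antipin's original system. With positive primal mass, such a gain still exists for quadratic constraints, but one quartic constraint already produces windup on an open set of initial states. The winding trajectories start from large multipliers, and they do not contradict the conditional theorem of [1], since its hypothesis fails along them. Unbounded sets $Q$ and programs without a Slater point are not covered here.
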